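# The Price of Removing the Control Variate from ProxSkip's Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang showed that ProxSkip contracts at speed $\Theta(p)$ per gradient step when the proximal frequency $p$ and the step size $\gamma$ tend to zero with $\tau=\gamma/p$ fixed. Their limiting method solves composite problems by gradient flow, but its local dynamics are tilted by a control variate. We determine how much of this survives without the tilt. In our model, a black box runs plain gradient descent or gradient flow for ProxSkip's random, unannounced duration, and reports only the duration and the endpoint. The method chooses the starting points freely and may know the proximal part completely.

For $L$-smooth strongly convex functions, fixed condition number $\kappa\ge4$, fixed $L\tau\ge1$, and small $p$ and $\varepsilon$, the optimal expected number of runs for relative squared error $\varepsilon$ is $\Theta(\varepsilon^{-1/4})$ if $\varepsilon\ge p^2$, and $\Theta(p^{-1/2}\log(ep^2/\varepsilon))$ otherwise. The best dimension-free linear speed is $\Theta(p^{3/2})$, and no linear rate is possible in the continuous limit. The lower bounds cover all randomized methods in the model, and the matching method uses the birthday paradox. We do not determine the sharp dependence on $\kappa$ and $L\tau$.

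## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d} f(x)+\psi(x),$$

in which $f$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is proper, closed and convex. Write $\kappa=L/\mu$, let $x_\star$ be the minimizer, and put $h_\star=\nabla f(x_\star)$. In federated learning, $\psi$ enforces consensus, gradient steps on $f$ are local, and a proximal step is a communication.

ProxSkip (Mishchenko et al., 2022) applies the proximal operator with probability $p$ after each gradient step. For small $p$, its original analysis gives a contraction speed of $p^2$ per step. Hu & Huang (2023) improved this to order $p$ when $\tau=\gamma/p$ is fixed, and so obtained a continuous-time limit, ODEProx. They interpret the limit as saying that a solver for the gradient flow of $f$, together with the proximal operator, suffices for composite optimization.

ODEProx actually asks for more than that. It needs the flow of $f-\langle h,\cdot\rangle$ for a changing vector $h$, so it must modify the local solver. Can the results be strengthened to use the unmodified solver? For a proximal solver the distinction disappears, since tilting the function is the same as shifting the input. FedSplit (Pathak & Wainwright, 2020) converges linearly with unmodified proximal solvers. For gradient solvers, both server-side optimizers (Reddi et al., 2021) and shifted starting points (Dandi et al., 2022) have been proposed.

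Existing lower bounds do not answer the question. Those of Karimireddy et al. (2020) and Glasgow et al. (2022) concern FedAvg itself. Charles & Konečný (2021) and Wang (2026) quantify the bias of particular families of averaged updates, and Mangold et al. (2025) reduce it by extrapolation. The communication bound of Arjevani & Shamir (2015) allows unlimited local work and is only logarithmic in $1/\varepsilon$ for smooth strongly convex problems.

There is also a connection to signal recovery. Equally spaced observations may fail to identify a vector field (Zeng et al., 2022), while Poisson sampling is a classical remedy for aliasing (Shapiro & Silverman, 1960). We know of no earlier query complexity bound for optimization from such observations.

Our contributions, all for $\kappa\ge4$, $L\tau\ge1$ and $\gamma L\le1/64$, are as follows.

- In Section 3 we prove lower bounds for every randomized method that sees only the durations and endpoints of untilted runs. No such method has a dimension-free speed above $Cp^{3/2}$, where $C$ is an absolute constant.
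- In Section 3.1 we give a method that matches these bounds for small $p$ and $\varepsilon$, up to factors depending only on $\kappa$ and $L\tau$.
- In Section 4 we show that untilted gradient flow needs $\Theta(\varepsilon^{-1/4})$ runs for fixed $\kappa$ and $L\tau$, already in dimension two. ODEProx needs $\mathcal O(\log(1/\varepsilon))$.
- In Section 5 we present the main tool, a random function that hides its slope at one point from adaptive queries with exact real answers.
- In Section 6 we transfer the results to federated learning and to control variates that rarely change.

| Method | Speed per gradient step | Runs for accuracy $\varepsilon$ |
|---|---|---|
| ProxSkip (Mishchenko et al., 2022) | $p^2$ | $\mathcal O(p^{-1}\log(1/\varepsilon))$ |
| ProxSkip (Hu & Huang, 2023) | $\Theta(p)$ | $\mathcal O(\log(1/\varepsilon))$ |
| Best untilted method (this paper) | $\Theta(p^{3/2})$ | $\Theta(F_p(\varepsilon))$, see (2) |

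Table 1: Guarantees for fixed $\kappa$ and $L\tau$, and small $p$ and $\varepsilon$.

We measure cost in runs of the local solver. In ProxSkip, each run ends with one proximal step. Our lower bounds treat proximal steps as free and still charge for runs. All proofs are in the appendices, and none relies on numerical computation.

## 2. Preliminary

Starting from $x_0$ and $h_0=0$, ProxSkip computes $\hat x_{t+1}=x_t-\gamma(\nabla f(x_t)-h_t)$. With probability $p$ it sets $x_{t+1}=\operatorname{prox}_{\tau\psi}(\hat x_{t+1}-\tau h_t)$, and otherwise $x_{t+1}=\hat x_{t+1}$. It then sets $h_{t+1}=h_t+(x_{t+1}-\hat x_{t+1})/\tau$.

**Theorem 2.1** (Hu & Huang, 2023, Theorem 3.1). *Suppose $L>\mu$, $\gamma\le1/L$ and $0<p^2<\gamma\mu(2-\gamma L)$. Let $\Delta\in(0,1)$ solve*

$$\Delta^3-2(\mu\tau+1)\Delta^2+(L\mu\tau^2+2\mu\tau+2)\Delta=\frac{\gamma\mu(2-\gamma L)-p^2}{p-p^2}.$$

*Then each step of ProxSkip contracts*

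$$\|x_t-x_\star\|^2+\tau^2\|h_t-h_\star\|^2-2\Delta\tau\langle x_t-x_\star,h_t-h_\star\rangle$$

*in expectation by the factor $1-\zeta^{\rm new}$, where $\zeta^{\rm new}=p^2+\Delta(p-p^2)$.*

As $p\to0$ with $\tau$ fixed, $\Delta$ tends to a limit in $(0,1)$. We work in this regime and assume throughout that

$$\kappa\ge4,\qquad L\tau\ge1,\qquad 0\le\gamma=p\tau\le\frac1{64L}.\tag{1}$$

The horizon selected by Hu and Huang's Algorithm 4 always satisfies $L\tau\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $p>0$, let $\mathbb T=\{0,\gamma,2\gamma,\dots\}$ and $\Phi_{k\gamma}=(I-\gamma\nabla f)^k$. The duration of a run is $S=\gamma K$, where $\Pr(K=k)=p(1-p)^{k-1}$ for $k\ge1$. For $p=0$, let $\mathbb T=[0,\infty)$, let $\Phi_s$ be the gradient flow of $f$, and let $S$ be exponential with mean $\tau$. These are the waiting times of ProxSkip and ODEProx.

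**Definition 2.2** (Plain method). A *run* from $x$ draws a fresh duration $S$ and returns $(S,\Phi_S(x))$. A *plain method* knows $\mu,L,\tau,p,x_0$ and $\psi$, and accesses $f$ only through runs. It may use randomness and unlimited memory and computation to choose starting points, to stop, and to form its output $\hat x$.

We measure error relative to the initial value of the original ProxSkip Lyapunov function,

$$\Psi_0=\|x_0-x_\star\|^2+\tau^2\|h_\star\|^2.$$

Let $N_p(\varepsilon)$ be the infimum of all $N$ with the following property: some plain method, on every instance in every dimension, makes at most $N$ runs in expectation and achieves $\mathbb E\|\hat x-x_\star\|^2\le\varepsilon\Psi_0$.

For $p>0$, let $\hat x^{(T)}$ be the output formed from the runs completed within the first $T$ gradient steps. A method has *speed* $\zeta$ if

$$\mathbb E\|\hat x^{(T)}-x_\star\|^2\le D(1-\zeta)^T\Psi_0$$

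for all $T$ and all instances. The prefactor $D$ may depend arbitrarily on $\mu,L,\tau,p$, but not on the dimension.

*Remark 2.3.* ProxSkip has speed $\zeta^{\rm new}$ in this sense, even when it must output the result of its last proximal step (Appendix C). The tilt is therefore its only departure from Definition 2.2.

## 3. New Bounds

Our main result has two parts. The first applies before a method can resolve a single gradient step, and the second applies afterwards.

**Theorem 3.1.** *Assume (1), and consider a plain method that makes at most $N$ runs in expectation on every instance.*

*(a) If $N\ge L\tau$ and $pN^2\le c$, there is an instance in dimension two on which*

$$\mathbb E\|\hat x-x_\star\|^2\ge c\min\Big\{1,\frac{\kappa}{N^4}\Big\}\Psi_0.$$

*(b) If $p>0$, there is an instance in dimension at most $C(1+\sqrt p\,N)$ on which*

$$\mathbb E\|\hat x-x_\star\|^2\ge c\,p^2e^{-C\sqrt p\,N}\,\Psi_0.$$

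*In both cases $\Psi_0>0$, and $\psi$ is a quadratic with Hessian between $\mu I$ and $LI$.*

### 3.1. A Matching Method

An obvious plain method waits for a run of exactly one step, which reveals a gradient. This takes $1/p$ runs per gradient, and so gives a speed of order $p^2$.

Algorithm 1 instead waits for two runs whose durations differ by a small prescribed amount $\delta$. One starts at $x$ and the other at a guess for $\Phi_\delta(x)$. The gap between their endpoints measures the error in the guess.

**Algorithm 1** Gradient estimation from plain runs

*Refine*$(x,g,\eta)$, for $0\le\eta<1$ and $\eta+\gamma>0$:

1. Let $\delta$ be the least positive element of $\mathbb T$ with $\delta\ge\eta/L$. Put $y=x-\delta g$, $s_0=1/(64L)$ and $m=\lceil64L\tau/\sqrt{\eta+64L\gamma}\rceil$.
2. Make batches of $m$ runs from $x$ and $m$ runs from $y$. Stop when a batch contains a result $(S,z)$ from $x$ and a result $(S',z')$ from $y$ such that
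$$S'\le s_0,\qquad r:=S'+\delta-S\in[0,\eta s_0].$$
3. Put $g'=\textit{Grad}(z,8\eta)$ if $r>0$, and $g'=0$ otherwise.
4. Return $g-(z-rg'-z')/\delta$.

*Grad*$(x,\eta)$, for $\eta>0$: return $0$ if $\eta\ge1$, and otherwise return $\textit{Refine}(x,\textit{Grad}(x,8\eta),\eta)$.

**Algorithm 2** Proximal gradient descent from plain runs

Put $\rho=1-1/(2\kappa)$, $n_\kappa=\lceil\log_{64}(6\kappa)\rceil$ and $g_{-1}=0$. For $k=0,1,\dots$:

1. Put $\eta_k=\rho^k/(4\kappa)$.
2. If $\eta_k\ge L\gamma$, put $g_k=\textit{Grad}(x_k,\eta_k)$.
3. Otherwise, obtain $g_k$ from $g_{k-1}$ by $n_\kappa$ applications of $g\mapsto\textit{Refine}(x_k,g,0)$.
4. Put $x_{k+1}=\operatorname{prox}_{\psi/L}(x_k-g_k/L)$.

For $0<\varepsilon<1$, define

$$F_p(\varepsilon)=\begin{cases}\varepsilon^{-1/4}&\text{if }\varepsilon\ge p^2,\\ p^{-1/2}\log(ep^2/\varepsilon)&\text{if }\varepsilon<p^2.\end{cases}\tag{2}$$

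**Theorem 3.2.** *Under (1), Algorithm 2 satisfies $\|x_k-x_\star\|^2\le\rho^{2k}\Psi_0$ almost surely. The expected number of runs until $\rho^{2k}\le\varepsilon$ is $\mathcal O(F_p(\varepsilon))$, with a constant depending only on $\kappa$ and $L\tau$.*

*If $p>0$ and line 3 is used in every iteration in place of line 2, the method has speed at least $cp^{3/2}/(\sqrt{L\tau}\,\kappa\log\kappa)$.*

Together, the two theorems determine the dependence on $p$ and $\varepsilon$, with no logarithmic gap.

**Corollary 3.3.** *Under (1), $N_p(\varepsilon)=\Theta(F_p(\varepsilon))$ for all sufficiently small $p\ge0$ and $\varepsilon>0$. The constants and thresholds depend only on $\kappa$ and $L\tau$.*

**Corollary 3.4.** *Under (1) with $p>0$, the supremum $\zeta^{\rm plain}$ of the speeds of plain methods satisfies*

$$\frac{c\,p^{3/2}}{\sqrt{L\tau}\,\kappa\log\kappa}\le\zeta^{\rm plain}\le Cp^{3/2}.$$

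Hu and Huang lowered the exponent of $p$ from $2$ to $1$. Exactly half of that improvement is available without modifying the local solver.

## 4. Continuous Limit

At $p=0$, a run is an exact solution of the gradient flow of $f$.

**Corollary 4.1.** *Assume (1) with $p=0$, and let $\varepsilon\le c\min\{1,\kappa/(L\tau)^4\}$. Then*

$$c\,\kappa^{1/4}\varepsilon^{-1/4}\le N_0(\varepsilon)\le C\,L\tau\,\kappa^{3/2}\varepsilon^{-1/4}.$$

*The lower bound holds already in dimension two.*

This has two consequences. First, the literal reading of Hu and Huang's interpretation is true: the flow of $f$ alone, observed after exponential times, does suffice for composite optimization.

Second, their complexity bound does not extend to that reading. With a tuned horizon, ODEProx needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ runs. With the same waiting times and no tilt, the dependence on $\log(1/\varepsilon)$ is exponential.

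## 5. Main Idea of Proof

### 5.1. Intuition

In one dimension, label each point on a trajectory by the time at which it is reached. This is the classical Abel coordinate (Kuczma, 1968). A run reveals the difference between the labels of its two ends, while the gradient is determined by the derivative of the label.

To measure that derivative at resolution $\delta$, a method must compare two points about $\delta$ apart in time. A single run that short takes about $\tau/\delta$ attempts. Two runs that land that close together take only about $\sqrt{\tau/\delta}$. This suggests an error of order $N^{-2}$, until $\delta$ reaches $\gamma$ at $N\approx p^{-1/2}$. The same square root appears in generic algorithms and lower bounds for discrete logarithms (Pollard, 1978; Shoup, 1997).

There are two obstacles to a proof. The answers are exact real numbers, so a method can interpolate between endpoints and average over them without ever seeing a collision. Also, part (b) must charge $p^{-1/2}$ runs for each further digit of accuracy, although one lucky duration helps in every coordinate at once.

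### 5.2. Hiding a Slope

The following lemma removes the first obstacle.

**Lemma 5.1** (Hidden sign). *Let $0<q\le1$, and let $Z$ be a real random variable with $\Pr(Z\in I)\le q$ for every closed interval $I$ of length one. There are a uniform sign $\sigma$, a random function $\chi:\mathbb R\to\mathbb R$ with Lipschitz derivative, and an oracle with the following properties.*

*(i) We have $|\chi|\le7/\sqrt q$, $|\chi'|\le5$, and $|\chi''|\le10$ almost everywhere. Moreover, $\chi(u)=\sigma u/2$ for $|u|\le1$.*

*(ii) On a query $u\in\mathbb R$, the oracle draws a fresh copy of $Z$. The queries and replies so far determine $Z$ and the function $\chi(\cdot)-\chi(u)$ on $[u+Z-1,u+Z+1]$.*

*(iii) Suppose an adaptive strategy, whose own randomness is independent of the oracle's, makes a random number $Q$ of queries. The posterior mean $M_t$ of $\sigma$ depends only on the first $t$ queries and replies. Call $\sigma$ exposed from the first time that $|M_t|>1/3$. Then, for an absolute constant $C_0\ge1$,*

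$$\Pr(\sigma\text{ is exposed})\le C_0\sqrt q\;\mathbb EQ.$$

The function has random bumps of width $8^j$ and height $4^j$. These heights are small enough for the slopes to be summable. They are also large enough to absorb the effect of $\sigma$ at an endpoint far from all earlier points.

For the second obstacle we use pointer chasing, an idea from communication complexity (Nisan & Wigderson, 1993). Each coordinate holds many independent copies of the lemma, and the signs in earlier coordinates determine which copy matters.

## 6. Extensions

### 6.1. Federated Learning

Suppose each round consists of the server sending every client its own starting point, and the clients returning plain runs with a common random duration. This is one run of $\sum_i f_i(x_i)$, so Theorem 3.2 applies with the consensus constraint as $\psi$.

Conversely, the function $\psi$ in Theorem 3.1 is $L$-smooth and $\mu$-strongly convex, so $f$ and $\psi$ can serve as two clients. A plain method knows $\psi$ and can simulate the second client. The lower bounds therefore hold for communication rounds with two clients.

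### 6.2. Rarely Changed Control Variates

Freezing the control variate at $h$ replaces $(f,\psi)$ by $(f-\langle h,\cdot\rangle,\psi+\langle h,\cdot\rangle)$. All our bounds then apply with $h_\star-h$ in place of $h_\star$. Restarting interpolates between plain methods and ODEProx.

**Corollary 6.1.** *Assume (1) with $p=0$. Using $U\ge1$ successive values of the tilt, squared error $\varepsilon\Psi_0$ is attainable with $\mathcal O(U\varepsilon^{-1/(4U)})$ expected runs. The constant depends only on $\kappa$ and $L\tau$.*

We have a matching lower bound only for $U=1$.

## 7. Conclusion

The speed $\Theta(p)$ of ProxSkip and the linear convergence of ODEProx cannot be obtained from an unmodified local solver with the same random durations. For fixed $\kappa$ and $L\tau$ satisfying (1), the best possible replacements are speed $\Theta(p^{3/2})$ and $\Theta(\varepsilon^{-1/4})$ runs.

The sharp dependence on $\kappa$ and $L\tau$ remains open. Our lower bounds also do not cover methods that know durations in advance or observe function values or intermediate iterates, nor do they cover functions with a Lipschitz Hessian.

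## A. Lower Bounds

### A.1. The Hidden Sign

*Proof of Lemma 5.1.*

**Step 1 (define the function).** Let $J\ge0$ be the least integer with $16^J\ge1/q$, so that $4^J\le4/\sqrt q$. Define the hat functions

$$\Lambda_{jk}(u)=(1-|u/8^j-k|)_+.$$

Let $\beta_0$ be the odd function that equals $u/2$ on $[0,2]$, equals $2-u/2$ on $[2,4]$, and vanishes on $[4,\infty)$. Take a uniform sign $\sigma$ and variables $\xi_{jk}$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, all independent. Put

$$\chi_0=\sigma\beta_0+\sum_{j=0}^J\sum_{|k|\ge3}4^j\xi_{jk}\Lambda_{jk},\qquad \chi(u)=\int_{-1/2}^{1/2}\chi_0(u+r)\,dr.$$

Then $|\chi_0|\le1+\frac43\,4^J\le7/\sqrt q$. The Lipschitz constant of $\chi_0$ is at most $\frac12+\sum_j2\cdot2^{-j}\le5$. Every hat in the sum vanishes on $[-2,2]$. These facts give (i).

**Step 2 (define the oracle).** Let $u_t$ be the $t$-th query and $u_t'=u_t+Z_t$. Call $0,u_1,u_1',\dots,u_{t-1},u_{t-1}',u_t$ the *earlier points*, and let $r_t$ be the distance from $u_t'$ to this set.

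If $r_t<10$, the oracle discloses $Z_t$, $\sigma$ and $\chi$, and afterwards reports only the displacements. Otherwise, let $j\le J$ be the largest level with $10\cdot8^j\le r_t$. Let $I_t$ be the set of $k$ for which $\Lambda_{jk}$ is nonzero somewhere on $[u_t'-2,u_t'+2]$.

There are at most six such hats, and they are supported in

$$W=[u_t'-4\cdot8^j,\;u_t'+4\cdot8^j].$$

This interval is at distance at least $6\cdot8^j$ from every earlier point. In particular, $|k|\ge3$ for $k\in I_t$. Define

$$m_t=\int_{-1/2}^{1/2}\beta_{t-1}(u_t+r)\,dr,\qquad s_{jk}=4^{-j}\big(m_t-\beta_{t-1}(8^jk)\big)\quad(k\in I_t),$$

$$\beta_t=\beta_{t-1}+\sum_{k\in I_t}4^js_{jk}\Lambda_{jk}.$$

These quantities depend only on the queries and the displacements.

The oracle now *opens* every unopened coefficient, at any level, whose hat is nonzero somewhere within distance two of $u_t$ or $u_t'$. There are finitely many. They include $(j,k)$ for all $k\in I_t$, because $W$ is far from the earlier points. Every other newly opened coefficient is assigned the shift $s=0$. The reply consists of $Z_t$ and the numbers $\tilde\xi=\xi-\sigma s$ for the newly opened coefficients.

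**Step 3 (cancel the sign).** We claim that $|\beta_t|\le1$ everywhere, and that $\beta_t=m_t$ on $[u_t'-2,u_t'+2]$. We argue by induction, starting from $|\beta_0|\le1$.

The function $\beta_0$ and all previously added hats of level at most $j$ are supported within $4\cdot8^j$ of an earlier point. They therefore vanish on $W$. Hats of higher level have their breakpoints in $8^j\mathbb Z$. So on $W$, both $\beta_{t-1}$ and $\beta_t$ are affine between consecutive points of $8^j\mathbb Z$.

The update replaces the values at the nodes $8^jk$, $k\in I_t$, by $m_t\in[-1,1]$, and leaves all other nodal values unchanged. This proves the claim, and also gives $|s_{jk}|\le2\cdot4^{-j}$.

Within distance two of $u_t$ or $u_t'$, we have

$$\chi_0=\sigma\beta_t+\sum_{(i,k)\text{ opened}}4^i\tilde\xi_{ik}\Lambda_{ik}.$$

Since $\beta_t=\beta_{t-1}$ within distance two of $u_t$, the first term contributes $\sigma m_t$ to $\chi(u_t)$. By the claim, it contributes the same amount to $\chi(u)$ whenever $|u-u_t'|\le1$. It thus cancels in the difference, which proves (ii).

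**Step 4 (bound the effect of one reply).** Suppose no disclosure has occurred. Given the history and $\sigma$, the unopened coefficients are still independent with their original density. Condition also on $Z_t$, and suppose $r_t\ge10$. The reply then has a product density $P_\sigma$ determined by the queries and displacements. By Bayes' rule, $M_t$ depends only on the queries and replies.

The densities $P_+$ and $P_-$ differ in at most six factors, each by a translation of size at most $4\cdot4^{-j}$. The square root of the density of $\xi$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Squared Hellinger distance is subadditive over products, so

$$H^2:=\int(\sqrt{P_+}-\sqrt{P_-})^2\le24\pi^2\,16^{-j}.$$

Write $a=(1+M_{t-1})/2$ and $P=aP_++(1-a)P_-$. Under the same conditioning,

$$\mathbb E(M_t-M_{t-1})^2=4a^2(1-a)^2\int\frac{(P_+-P_-)^2}{P}\le2H^2.$$

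Here we used $P\ge a(1-a)(P_++P_-)$ and $(\sqrt{P_+}+\sqrt{P_-})^2\le2(P_++P_-)$. If instead $r_t<10$, the squared increment is at most $4$.

There are at most $2t$ earlier points. Hence, given the past, $\Pr(r_t<R)\le4tRq$ for every positive integer $R$. A level $j<J$ is selected only if $r_t<80\cdot8^j$. Averaging over $Z_t$ gives

$$\mathbb E[(M_t-M_{t-1})^2\mid\text{past}]\le160tq+48\pi^2\Big(\sum_{j<J}320tq\,2^{-j}+16^{-J}\Big)\le Ctq.$$

After a disclosure, all increments are zero.

**Step 5 (stop the martingale).** Put $n=\lceil q^{-1/2}\rceil$. Since $M_0=0$, Markov's inequality and Doob's maximal inequality give

$$\Pr(\sigma\text{ is exposed})\le\Pr(Q>n)+9\,\mathbb EM_{Q\wedge n}^2\le\frac{\mathbb EQ}{n}+Cqn\,\mathbb EQ\le C_0\sqrt q\,\mathbb EQ.\qquad\square$$

### A.2. The Polynomial Bound

*Proof of Theorem 3.1(a).* Put

$$c_0=\frac1{8C_0^2},\qquad\lambda=\frac L2,\qquad\delta=\frac{c_0\tau}{N^2},\qquad q=\frac{2\delta}\tau,\qquad\omega=\lambda\delta,\qquad\alpha=\frac\omega{160}.$$

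Assume $pN^2\le c_0/2$, so that $\gamma\le\delta/2$. From $N\ge L\tau\ge1$ we get $\omega\le\sqrt q\le1$. The variable $Z=S/\delta$ gives mass at most $\delta/\tau+p\le q$ to each closed unit interval. Take $(\sigma,\chi)$ from Lemma 5.1.

**Step 1 (build a convex function).** Let $A(\theta)=\theta+\frac{\omega^2}{80}\chi(\theta/\omega)$. Then

$$|A(\theta)-\theta|\le\omega/2,\qquad|A'-1|\le1/8,\qquad|A''|\le1/8,$$

and $A(\theta)=(1+\sigma\alpha)\theta$ for $|\theta|\le\omega$. The function $b=1/A'+A''/(A')^2$ lies in $[2/3,3/2]$ almost everywhere.

Define $\phi'(z)=\lambda z$ for $z\le0$. For $z=e^{-\theta}>0$, define

$$\phi'(z)=\begin{cases}\lambda z/A'(\theta)&\text{if }p=0,\\ (z-G(z))/\gamma&\text{if }p>0,\end{cases}$$

where $G(z)=e^{-\theta^+}$ and $A(\theta^+)=A(\theta)+\gamma\lambda$.

If $p=0$, then $\phi''(z)=\lambda b(\theta)$. If $p>0$, then

$$G'(z)=e^{\theta-\theta^+}\frac{A'(\theta)}{A'(\theta^+)}=\exp\Big(-\int_\theta^{\theta^+}bA'\Big)\in\big[e^{-3\gamma\lambda/2},e^{-2\gamma\lambda/3}\big].$$

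Since $\gamma\lambda\le1/128$, in both cases $\phi'$ is continuous with slopes in $[\lambda/2,2\lambda]\subseteq[\mu,L]$. Set $f(z,y)=\phi(z)+\mu y^2/2$.

**Step 2 (simulate a run by one query).** The evolution of $y$ is known, and so is the evolution of $z$ when $z\le0$. A run from $z=e^{-\theta}$ ends at $e^{-\theta'}$, where $A(\theta')=A(\theta)+\lambda S$. Equivalently,

$$\theta'+\frac{\omega^2}{80}\big(\chi(\theta'/\omega)-\chi(\theta/\omega)\big)=\theta+\lambda S.$$

The unique solution satisfies $|\theta'-\theta-\lambda S|\le\omega$. By Lemma 5.1(ii), the query $u=\theta/\omega$ determines it.

**Step 3 (make the minimizer depend on the sign).** Since $\gamma\lambda\le\omega/2$, we have $\phi'(z)=\lambda_\sigma z$ whenever $|\log z|\le\omega/4$. Here

$$\lambda_\sigma=\frac{1-e^{-\gamma\lambda/(1+\sigma\alpha)}}{\gamma},$$

which is read as $\lambda/(1+\sigma\alpha)$ when $\gamma=0$. Write $\lambda_\sigma=\bar\lambda-\sigma\ell$, where $\bar\lambda$ and $\ell$ are deterministic. The mean value theorem gives $\alpha\lambda/2\le\ell\le2\alpha\lambda$.

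With $w=z-1$, choose $x_0=(1,0)$ and

$$\psi(z,y)=-\bar\lambda z+\frac\mu2(w^2+y^2)+\frac12\big(\sqrt\lambda\,w-\sqrt\mu\,y\big)^2.$$

The Hessian of $\psi$ has eigenvalues $\mu$ and $\lambda+2\mu\le L$. The optimality equations, with $\phi'(z)=\lambda_\sigma z$, give

$$w_\star=\frac{\sigma\ell}{\lambda_\sigma+\mu+2\lambda/3},\qquad y_\star=\frac13\sqrt{\frac\lambda\mu}\;w_\star.$$

The denominator lies in $[\lambda,4\lambda]$, so $\alpha/8\le\sigma w_\star\le2\alpha$. In particular $|\log(1+w_\star)|\le\omega/4$, so this point is indeed the minimizer. It follows that

$$\sigma y_\star\ge\frac{\alpha\sqrt\kappa}{34},\qquad\|h_\star\|\le2L,\qquad0<\Psi_0\le2\alpha^2\kappa+4L^2\tau^2.$$

**Step 4 (conclude).** The sign is exposed with probability at most $C_0\sqrt q\,N=1/2$. If it is not exposed, each value of $\sigma$ has posterior probability at least $1/3$. The second coordinate $\hat y$ of the output therefore satisfies $\Pr(\sigma\hat y\le0)\ge1/6$.

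Averaged over the instances, the expected squared error is thus at least $c\alpha^2\kappa$. Divide by the bound on $\Psi_0$ and substitute $\alpha=c_0L\tau/(320N^2)$ to obtain the claim. $\square$

### A.3. The Exponential Bound

*Proof of Theorem 3.1(b).* Put $\lambda=L/2$, $\nu=\gamma\lambda\le1/128$ and $a_i=\nu10^{-4i}$. The dimension $d$ is chosen in Step 4.

A *node of level $i$* is a string $v\in\{\pm1\}^{i-1}$. Give each node of level at most $d$ an independent pair $(\sigma_v,\chi_v)$ and its oracle from Lemma 5.1, with $Z=K$ and $q=2p$. Define the true path by

$$V_1=\varnothing,\qquad s_i=\sigma_{V_i},\qquad V_{i+1}=(V_i,s_i).$$

**Step 1 (build one coordinate for each level).** For a node $v$ of level $i$, put

$$o_v=\frac12\sum_{j<i}10^{-(i-j)}a_jv_j=\frac{a_i}2\sum_{j<i}1000^{i-j}v_j,\qquad D_v=[o_v-50a_i,\;o_v+50a_i].$$

Distinct centers at level $i$ differ by at least $1000a_i$. The cells $D_v$ of one level are therefore disjoint, and they lie in $[-51a_1,51a_1]\subset[-\nu/4,\nu/4]$. Since $(1-\nu)(1+\nu/4)<1-\nu/4$, their images $(1-\nu)^k(1+D_v)$, $k\in\mathbb Z$, are also disjoint.

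Let $X_v$ be the continuous function that equals $2\nu a_i/(1-\nu)$ within $3a_i$ of $o_v$, vanishes outside $D_v$, and is affine on the two remaining intervals. Its Lipschitz constant is at most $\nu/20$. Let $E^v_t$, $t\in\mathbb R$, be the flow of $\dot w=X_v(w)$. This flow preserves $D_v$ and fixes its endpoints. By Grönwall's inequality, its slopes lie in $[e^{-\nu|t|/20},e^{\nu|t|/20}]$.

For $w\in D_v$ and $k\in\mathbb Z$, define

$$G_i\big((1-\nu)^k(1+w)\big)=(1-\nu)^{k+1}\Big(1+E^v_{\chi_v(k+1)-\chi_v(k)}(w)\Big),$$

and put $G_i(z)=(1-\nu)z$ everywhere else. The map $G_i$ is continuous. Because $|\chi_v'|\le5$, its slopes lie in

$$\big[(1-\nu)e^{-\nu/4},\;(1-\nu)e^{\nu/4}\big]\subseteq[1-2\nu,\;1-\nu/2].$$

Hence $\phi_i'(z)=(z-G_i(z))/\gamma$ has slopes in $[\lambda/2,2\lambda]\subseteq[\mu,L]$. Set $f(x)=\sum_{i\le d}\phi_i(x_i)$.

The flow times telescope, which gives

$$G_i^K\big((1-\nu)^k(1+w)\big)=(1-\nu)^{k+K}\Big(1+E^v_{\chi_v(k+K)-\chi_v(k)}(w)\Big).$$

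Outside the scaled cells, $G_i^K(z)=(1-\nu)^Kz$. A run can therefore be simulated by querying at most one node of each level, with the same displacement $K$ for all of them.

**Step 2 (encode the path in the minimizer).** Since $\chi_v(1)-\chi_v(0)=\sigma_v/2$,

$$\phi_i'(1+w)=\lambda(1+w-\sigma_va_i)\qquad\text{whenever }|w-o_v|\le a_i.\tag{3}$$

Let $B_{ij}=\frac12\,10^{-|i-j|}$. By Gershgorin's theorem, the eigenvalues of $B$ lie in $[1/3,2/3]$. With $w=x-\mathbf 1$, take $x_0=\mathbf 1$ and

$$\psi(x)=-\lambda\sum_iw_i+\frac\lambda2\,w^\top(B^{-1}-I)w.$$

The Hessian of $\psi$ lies between $\lambda I/2$ and $2\lambda I$.

Define $w^\star_i=\sum_jB_{ij}a_js_j$. The terms with $j<i$ sum to $o_{V_i}$, and the remaining terms have total size at most $a_i$. So (3) applies, and it shows that $x_\star=\mathbf 1+w^\star$. It also gives $0<\Psi_0\le2dL^2\tau^2$.

The last coordinate is $w_d^\star=\frac{a_d}2\sum_j1000^{d-j}s_j$, and different paths give values at least $a_d$ apart. Any output within distance less than $a_d/2$ of $x_\star$ therefore identifies $V_{d+1}$ by rounding.

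**Step 3 (bound the progress along the path).** Give the method all oracle replies. Let $\mathcal F_n$ contain its private randomness and everything reported in the first $n$ runs. If the method has stopped, nothing further is reported.

Given $\mathcal F_n$, the hidden variables of different nodes are independent. Indeed, this holds initially. Each run then uses queries determined by the past and an independent duration, and it reveals a separate function of each node's variables. Such conditioning preserves independence.

Let $e_i(n)$ be the probability that $\sigma_{V_i}$ is exposed within $n$ runs, and put $e_0(n)=1$. We claim that every $\mathcal F_n$-measurable node $v$ of level $i\le d+1$ satisfies

$$\Pr(v=V_i)\le\sum_{l=0}^{i-1}(2/3)^{i-1-l}\,e_l(n).\tag{4}$$

To see this, condition on $\mathcal F_n$. Let $l$ be the level of the deepest exposed proper ancestor of $v$, or $l=0$ if there is none. For $v=V_i$ to hold, that ancestor, if it exists, must be $V_l$. The following $i-1-l$ unexposed signs must also all point towards $v$.

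Each of these signs does so independently, with probability at most $2/3$. For $l\ge1$, the conditional probability that the ancestor is $V_l$ is at most the conditional probability that $\sigma_{V_l}$ is exposed. Summing over $l$ and taking expectations proves (4).

Next, fix a node $v$ of level $i\le d$ and condition on the hidden variables of all other nodes. This determines whether $v=V_i$. The rest of the simulation, including the durations of runs that do not query $v$, is then a strategy of the kind allowed in Lemma 5.1(iii).

Put $\vartheta=C_0\sqrt{2p}$. Applying the lemma on the event $v=V_i$ and summing over $v$ bounds $e_i(n)$ by $\vartheta$ times the expected number of queries to $V_i$ in the first $n$ runs. By (4),

$$e_i(n)\le\vartheta\sum_{t=0}^{n-1}\sum_{l=0}^{i-1}(2/3)^{i-1-l}\,e_l(t).$$

Since $\sum_{l<i}(2/3)^{i-1-l}(3/4)^l\le12(3/4)^i$, induction on $i$ gives

$$e_i(n)\le(3/4)^i(1+12\vartheta)^n.$$

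Applying (4) once more, any guess for $V_{d+1}$ made after $n$ runs is correct with probability at most $9(3/4)^de^{12\vartheta n}$.

**Step 4 (conclude).** Choose

$$d=\Big\lceil\frac{\log36+48\vartheta N}{\log(4/3)}\Big\rceil\le C(1+\sqrt p\,N).$$

The method makes more than $4N$ runs with probability at most $1/4$. By Step 3, it stops within $4N$ runs and identifies the path with probability at most $1/4$. Its expected squared error, averaged over the instances, is therefore at least $a_d^2/8$.

Since $a_d=\frac12pL\tau10^{-4d}$, some instance satisfies

$$\frac{\mathbb E\|\hat x-x_\star\|^2}{\Psi_0}\ge\frac{p^2\,10^{-8d}}{64d}\ge c\,p^2e^{-C\sqrt p\,N}.\qquad\square$$

## B. Upper Bounds

### B.1. Useful Lemmas

For $s\in\mathbb T$, the map $\Phi_s$ is nonexpansive. Comparing a trajectory with its own time shift shows that $\|\nabla f\|$ does not increase along it. Summing or integrating the gradients along trajectories then gives

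$$\|\Phi_s(x)-x+s\nabla f(x)\|\le\tfrac12Ls(s-\gamma)\|\nabla f(x)\|,\tag{5}$$

$$\|\Phi_s(x)-\Phi_s(y)-(x-y)\|\le Ls\|x-y\|.\tag{6}$$

**Lemma B.1** (Accuracy). *The output of Grad$(x,\eta)$ is within $\eta\|\nabla f(x)\|$ of $\nabla f(x)$. The output $g^+$ of Refine$(x,g,\eta)$ satisfies*

$$\|g^+-\nabla f(x)\|\le\tfrac1{64}\|g-\nabla f(x)\|+\tfrac34\eta\|\nabla f(x)\|.\tag{7}$$

*Proof.* We use induction on the recursion depth. The claim for *Grad* is trivial when $\eta\ge1$.

Write $\Gamma=\|\nabla f(x)\|$ and $\bar g=(x-\Phi_\delta(x))/\delta$. Since $\delta-\gamma\le\eta/L$, (5) gives $\|\bar g-\nabla f(x)\|\le\eta\Gamma/2$. Also $\Phi_\delta(x)-y=\delta(g-\bar g)$, so (6) gives

$$\Phi_{S'+\delta}(x)-z'=\delta(g-\bar g)+e_1,\qquad\|e_1\|\le\frac\delta{64}\|g-\bar g\|.$$

We have $\Phi_{S'+\delta}(x)=\Phi_r(z)$ and $\|\nabla f(z)\|\le\Gamma$. By (5) and the induction hypothesis,

$$z-rg'=\Phi_{S'+\delta}(x)+e_2,\qquad\|e_2\|\le r(8\eta+Lr/2)\Gamma.$$

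Hence $g^+=\bar g-(e_1+e_2)/\delta$. The bounds $r/\delta\le1/64$ and $Lr\le\eta/64$ now give (7), because $\frac{65}{128}+\frac18+\frac1{8192}<\frac34$.

In *Grad*, the input $g$ has error at most $8\eta\Gamma$. By (7), the output has error at most $\frac78\eta\Gamma$. $\square$

**Lemma B.2** (Cost). *Each batch in Refine has at most $CL\tau/\sqrt{\eta+L\gamma}$ runs and succeeds with probability at least $c$. Success depends only on the durations in the batch. Moreover, Grad$(x,\eta)$ makes at most $CL\tau\eta^{-1/2}$ runs in expectation.*

*Proof.* Put $a=s_0/\tau$ and $w=(\eta s_0+\gamma)/\tau$. Then $m=\lceil(aw)^{-1/2}\rceil$ and $w\le2a\le1/32$, so $mw\le2$.

All durations involved in a match lie in $(0,2\tau]$. On that interval, the exponential density lies in $[1/(16\tau),1/\tau]$, and in the discrete case each lattice point has mass in $[p/16,p]$.

It follows that $\Pr(S'\le s_0)\ge a/32$. Given such an $S'$, an independent $S$ matches it with probability at least $w/32$. Given either duration, the other matches it with probability at most $w$.

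The number $X$ of matching pairs in a batch therefore satisfies

$$\mathbb EX\ge\frac{m^2aw}{1024}\ge\frac1{1024},\qquad\mathbb EX^2\le(1+2mw)\,\mathbb EX+(\mathbb EX)^2.$$

By Cauchy–Schwarz, $\Pr(X>0)\ge\mathbb EX/(5+\mathbb EX)\ge1/5121$.

Let $R(\eta)$ be the worst-case expected cost of *Grad*. It is zero for $\eta\ge1$, and otherwise

$$R(\eta)\le2R(8\eta)+CL\tau\eta^{-1/2}.$$

Since $2/\sqrt8<1$, iterating this inequality proves the last claim. $\square$

### B.2. Convergence

*Proof of Theorem 3.2.*

**Step 1 (bound the error).** We prove by induction that

$$\|x_k-x_\star\|\le\rho^k\sqrt{\Psi_0},\qquad\|g_k-\nabla f(x_k)\|\le\frac{L\rho^k\sqrt{\Psi_0}}{2\kappa}.\tag{8}$$

The first bound and $L\tau\ge1$ give $\|\nabla f(x_k)\|\le2L\sqrt{\Psi_0}$. If line 2 is used, the second bound follows from Lemma B.1.

If line 3 is used and $k\ge1$, then

$$\|g_{k-1}-\nabla f(x_k)\|\le\Big(\frac1{2\kappa}+1+\rho\Big)L\rho^{k-1}\sqrt{\Psi_0}\le3L\rho^k\sqrt{\Psi_0}.$$

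The final bound also holds for $k=0$, because $g_{-1}=0$. By (7), line 3 divides this error by at least $6\kappa$, as required.

Finally, $I-\nabla f/L$ is a $(1-1/\kappa)$-contraction and the proximal operator is nonexpansive. Therefore

$$\|x_{k+1}-x_\star\|\le\Big(1-\frac1\kappa+\frac1{2\kappa}\Big)\rho^k\sqrt{\Psi_0}=\rho^{k+1}\sqrt{\Psi_0}.$$

**Step 2 (count the runs).** Every iteration performed has $\rho^k>\sqrt\varepsilon$. By Lemma B.2, the cost bounds for line 2 form a geometric series, with sum at most

$$CL\tau\kappa\,\max\Big\{\frac{\sqrt\varepsilon}{4\kappa},\;L\tau p\Big\}^{-1/2}.\tag{9}$$

Line 3 is reached only if $\sqrt\varepsilon<4\kappa L\tau p$. In that case it is used at most $1+2\kappa\log(4\kappa L\tau p/\sqrt\varepsilon)$ times, each at expected cost at most $Cn_\kappa\sqrt{L\tau/p}$. For fixed $\kappa$ and $L\tau$, the total is $\mathcal O(F_p(\varepsilon))$.

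**Step 3 (compute the speed).** Suppose only line 3 is used. Step 1 still applies. All batches have the same size $n_b\le C\sqrt{L\tau/p}$, and they succeed independently with probability at least $c$. Once $Y$ batches have succeeded, the squared error is at most $2e^{-Y/(\kappa n_\kappa)}\Psi_0$.

The number of runs completed in $T$ steps is binomial with mean $pT$. Except with probability $e^{-pT/8}$, the first $n=\lfloor pT/(2n_b)\rfloor$ batches are therefore complete. The squared error never exceeds $\Psi_0$, so

$$\mathbb E\|\hat x^{(T)}-x_\star\|^2\le\Big(2e^{-cn/(\kappa n_\kappa)}+e^{-pT/8}\Big)\Psi_0.$$

This gives speed at least $cp/(n_b\kappa n_\kappa)$, as claimed. $\square$

## C. Corollaries

*Proof of Corollary 3.3.* The upper bound is Theorem 3.2. For the lower bound, put $N=c'\min\{\varepsilon^{-1/4},p^{-1/2}\}$ with a small absolute constant $c'$.

For small $p$ and $\varepsilon$, we have $N\ge L\tau$ and $pN^2\le c$. Theorem 3.1(a) then gives relative error at least $c/N^4>\varepsilon$. Hence $N_p(\varepsilon)\ge N$, which settles the case $\varepsilon\ge p^2$.

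If $\varepsilon<p^2$, the same bound reads $\sqrt p\,N_p(\varepsilon)\ge c'$. Theorem 3.1(b) gives $C\sqrt p\,N_p(\varepsilon)\ge\log(cp^2/\varepsilon)$. A positive combination of these two inequalities proves the claim. $\square$

*Proof of Corollary 3.4.* The lower bound on $\zeta^{\rm plain}$ is Theorem 3.2. Conversely, $\hat x^{(T)}$ can be computed by a plain method that stops as soon as its runs total more than $T$ steps, and discards the last run. This method makes $pT+1$ runs in expectation. By Theorem 3.1(b),

$$D(1-\zeta)^T\ge cp^2e^{-C\sqrt p\,(pT+1)}.$$

Taking $T$-th roots and letting $T\to\infty$ gives $\zeta\le Cp^{3/2}$. $\square$

*Proof of Corollary 4.1.* Apply Theorem 3.1(a) with $N=c'(\kappa/\varepsilon)^{1/4}$, where $c'$ is small. The restriction on $\varepsilon$ ensures that $N\ge L\tau$ and that the resulting relative error exceeds $\varepsilon$. The upper bound is (9) with $p=0$. $\square$

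*Proof of Corollary 6.1.* By (8),

$$\|x_k-x_\star\|^2+\tau^2\|g_k-h_\star\|^2\le5(L\tau)^2\rho^{2k}\Psi_0.$$

Run Algorithm 2 until the factor multiplying $\Psi_0$ is at most $\varepsilon^{1/U}$. This costs $\mathcal O(\varepsilon^{-1/(4U)})$ runs in expectation. Add $g_k$ to the tilt and restart from $x_k$. The left-hand side is the value of $\Psi_0$ for the next phase, so $U$ phases suffice. $\square$

*Proof of Remark 2.3.* Write $\zeta=\zeta^{\rm new}$. If step $t$ of ProxSkip applies the proximal operator, then nonexpansiveness of that operator and of $I-\gamma\nabla f$ gives

$$\|x_t-x_\star\|\le\|x_{t-1}-x_\star\|+\tau\|h_{t-1}-h_\star\|.$$

By Theorem 2.1, the expected square of the right-hand side is at most $4(1-\zeta)^{t-1}\Psi_0/(1-\Delta)$.

Step $t$ is the last proximal step up to time $T$ with probability $p(1-p)^{T-t}$, independently of the earlier coins. With probability $(1-p)^T$ there is no such step. Summing, and using $p-\zeta=p(1-p)(1-\Delta)$, gives

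$$\mathbb E\|\hat x^{(T)}-x_\star\|^2\le\Big(1+\frac4{(1-p)(1-\Delta)^2}\Big)(1-\zeta)^T\Psi_0.\qquad\square$$
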